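# Multi-stage MPC with Optimized Scenarios: The Uncertainty Sets that Admit Near-optimal Robust Control of Polynomial Size under a Fixed Contraction Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario trees for robust Model Predictive Control (MPC) grow exponentially with the number of uncertainties, and tubes avoid this growth at the price of conservatism. We determine when both drawbacks can be avoided. We consider constrained linear systems with additive and parametric uncertainties that have a contractive polytope with $L$ facets. The contraction factor and the size of the polytope relative to the maximal robust control invariant set are held fixed. We propose a convex, recursively feasible and stabilizing scheme in which the scenarios are decision variables. For uncertainties in an $\ell_p$-ball, $2\le p<\infty$, it recovers the maximal invariant set up to a factor $1-\varepsilon$ with $L^{O(\varepsilon^{-p})}$ scenarios, for any number of uncertain parameters. No semidefinite formulation achieves a smaller order of the exponent in the worst case. We then classify all families of symmetric convex uncertainty sets of unbounded dimension. Either the family has approximate cubes of every dimension as linear images, and a polynomial size that is independent of the number of uncertainties is impossible for small $\varepsilon$. Or the optimal exponent is $\varepsilon^{-p^*+o(1)}$ for an index $p^*$ of the family, and the proposed scheme attains it.

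## 1 Introduction

Multi-stage MPC represents future feedback by a scenario tree [2, 3]. For linear systems, a tree on the vertices of the uncertainty set loses nothing. However, $n_\theta$ interval uncertainties require $2^{n_\theta}$ branches per node, and an ellipsoid has no finite set of vertices. Tube-based MPC [4, 5, 6] does not branch, but it restricts the feedback policy and can have a much smaller feasible domain.

Subramanian, Lucia, Paulen and Engell [1] combine the two approaches. They branch on the significant uncertainties up to a robust horizon and leave everything else to tubes. This is effective if a few uncertainties dominate. Their work leaves open what can be done if there are many uncertainties whose joint effect is large. It also treats every parametric uncertainty as significant. We ask for which uncertainty sets the conservatism can be made arbitrarily small with a polynomial number of scenarios that does not depend on the number of uncertainties.

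Earlier results do not answer this question. Liu and Ozay [7] prove that backward reachable sets converge exponentially to the maximal invariant set under additive disturbances, but each step treats the whole disturbance set. Piecewise affine policies for adjustable robust optimization [8, 9] are tractable, with approximation factors that grow with the dimension. Multipolar policies [10] rely on scenarios fixed in advance. On the negative side, verifying control invariance of a polytope is coNP-complete [11], which says nothing about approximation in the presence of a margin.

The contributions are listed below. They hold under Assumptions 1 and 2, and the exponents depend on the constants $\lambda$ and $D$ in these assumptions.

1. We introduce a convex constraint which guarantees that finitely many tubes, placed by the optimizer, cover all successor states. Its degree $k$ controls the amount of branching, and $k=1$ gives a homothetic tube. The resulting MPC scheme is recursively feasible and stabilizing for all nonincreasing sequences of degrees (Theorem 1).
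2. A Rademacher average of the uncertainty bounds the degrees needed for near-optimal feasibility and worst-case cost. For ellipsoidal or norm-bounded parametric uncertainty, $L^{O(\varepsilon^{-2})}$ scenarios suffice (Theorem 2).
3. For families of symmetric convex uncertainty sets of unbounded dimension, approximate cubes are the only obstruction to a polynomial size independent of $n_\theta$. In their absence, the exponent of the scheme is optimal among all semidefinite formulations up to a factor $\varepsilon^{-o(1)}$, and up to a constant factor for $\ell_p$-balls with $2\le p<\infty$ (Theorem 3). The lower bounds are worst-case bounds and use no complexity-theoretic hypothesis.

Several ideas come from elsewhere. Dimension-free discretization goes back to Maurey's sampling argument, see [12, 13]. That argument supplies fixed scenarios for additive uncertainty, but fixed scenarios do not suffice for parametric uncertainty (Section 6). The covering constraint is a Pólya-type certificate for a decision rule in the dual variables, and it is related to [14] and to de Finetti hierarchies for fixed convex bodies [15]. Its analysis uses leave-one-out prediction [16], averaging over subsamples [17] and symmetrization. The growth of the tube radii follows the interpolation argument of [7]. The lower bounds are reductions to a theorem of Lee, Raghavendra and Steurer [19].

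## 2 Preliminaries

### 2.1 System and assumptions

We consider the system
$$x^+=f(x,u,\theta):=A(\theta)x+B(\theta)u+w(\theta),\qquad \theta\in\Theta, \tag{1}$$
where $A$, $B$ and $w$ are affine in $\theta$ and $\Theta\subset\mathbb R^{n_\theta}$ is nonempty, compact and convex. The parameter may change at every step. The plant is called *additive* if $A$ and $B$ are constant. The constraint sets $\mathbb X\subset\mathbb R^{n_x}$ and $\mathbb U\subset\mathbb R^{n_u}$ are polytopes given by $n_c$ inequalities in total.

We write $h_{\mathsf S}$ for the support function of a set $\mathsf S$, $\mathbb B_p^d$ for the unit $\ell_p$-ball of $\mathbb R^d$, and $p'$ for the conjugate exponent of $p$. The symbols $\sigma_j$ denote independent uniform random signs.

**Assumption 1.** A gain $K$, a polytope $\Lambda=\{e: Te\le\mathbf 1\}$ with rows $T_1,\dots,T_L$, and a number $\lambda\in[0,1)$ are available such that $\Lambda\subset\operatorname{int}\mathbb X$, $K\Lambda\subset\operatorname{int}\mathbb U$, and $f(e,Ke,\theta)\in\lambda\Lambda$ for all $e\in\Lambda$, $\theta\in\Theta$.

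Thus one polytope serves as the contractive set, the invariant tube and the terminal set of [1].

A policy chooses $u_t$ as a function of $\theta_0,\dots,\theta_{t-1}$. It is *admissible* for an initial state if the constraints hold at all times for all parameter sequences. The set $\mathcal C$ of states with an admissible policy is the maximal robust control invariant set. Admissible trajectories remain in $\mathcal C$, and $\Lambda\subseteq\mathcal C$.

**Assumption 2.** The number $D$ satisfies $\|Tx\|_\infty\le D$ for all $x\in\mathcal C$.

Such a number always exists, since one can maximize over $\mathbb X$, and $D\ge1$.

As in [1, 18], the stage cost is
$$\ell(x,u)=|x|_\Lambda+\|R(u-Kx)\|_1,\qquad |x|_\Lambda:=\min_{y\in\Lambda}\|Q(x-y)\|_1,$$
with $Q$ nonsingular. The infimum over admissible policies of the worst-case infinite-horizon cost is denoted by $V^\infty(x)\in[0,\infty]$.

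**Definition 1.** A set $\mathtt X$ is *$\varepsilon$-optimal* if $(1-\varepsilon)\mathcal C\subseteq\mathtt X\subseteq\mathcal C$.

### 2.2 A measure of the uncertainty

For $r\ge1$ let
$$\nu_r=\sup\ \mathbb E\max_{\theta\in\Theta}\frac1r\sum_{j=1}^r\sigma_jT_{i_j}f(x,u,\theta). \tag{2}$$
The supremum is over all row indices $i_1,\dots,i_r$ and all $(x,u)\in\mathbb X\times\mathbb U$ with $f(x,u,\Theta)\subseteq\mathcal C$. If $\Theta=-\Theta$, we also use the plant-independent quantity
$$\operatorname{Rad}_r(\Theta)=\sup\Big\{\mathbb E\,h_\Theta\Big(\frac1r\sum_{j=1}^r\sigma_ja_j\Big):\ h_\Theta(a_j)\le1\text{ for all }j\Big\}.$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold.

- (a) For every $\Theta$, $0\le\nu_r\le D\sqrt{L/r}$.
- (b) If $\Theta=-\Theta$, then $\nu_r\le D\operatorname{Rad}_r(\Theta)$. Moreover, $\operatorname{Rad}_r(\mathbb B_p^d)\le r^{-1/p}$ for $2\le p<\infty$.
- (c) If every set $f(x,u,\Theta)$ is a Minkowski sum of at most $c$ ellipsoids, possibly degenerate, then $\nu_r\le cDr^{-1/2}$.
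- (d) The bound in (c) also holds if $\Theta=\mathbb B_\infty^{n_\theta}$ and $\sum_l\|T\,\partial f/\partial\theta_l\|_\infty\le cD$ on $\mathbb X\times\mathbb U$.

**Proof.** Write $T_if(x,u,\theta)=b_i+a_i^\top\theta$. These functions are bounded by $D$ in absolute value on $\Theta$, and the constants $b_i$ contribute zero mean to (2).

(a) Fixing $\theta$ gives $\nu_r\ge0$. If index $i$ occurs $r_i$ times, grouping equal indices bounds the expectation by $D\sum_i\sqrt{r_i}/r\le D\sqrt{L/r}$.

(b) Symmetry gives $h_\Theta(a_i)\le D$, which proves the first claim. If $\|a_j\|_{p'}\le1$ and $p'\le2$, then
$$\mathbb E\Big\|\sum_j\sigma_ja_j\Big\|_{p'}^{p'}\le\sum_l\Big(\sum_ja_{jl}^2\Big)^{p'/2}\le\sum_{l,j}|a_{jl}|^{p'}\le r.$$
Hence $\operatorname{Rad}_r(\mathbb B_p^d)\le r^{1/p'-1}=r^{-1/p}$.

(c) The maximum splits over the summands, and each summand has half-width at most $D$ in each direction $T_i$. Apply the argument of (b) with $p=2$ to each of them.

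(d) We have $\mathbb E\|\sum_j\sigma_ja_{i_j}\|_1\le\sqrt r\sum_l\max_i|a_{il}|\le cD\sqrt r$. ∎

Case (c) includes norm-bounded uncertainty $[A\ B]=[A_0\ B_0]+E\Delta[H_x\ H_u]$ with $\|\Delta\|_2\le1$, together with an independent ellipsoidal disturbance. Case (d) describes arbitrarily many interval uncertainties whose total influence is bounded but need not be small.

## 3 Multi-stage MPC with optimized scenarios

### 3.1 Covering the successors of a tube

A node of the tree carries a tube $\{z\}\oplus\alpha\Lambda$ with $0\le\alpha\le1$ and the control law $u=v+K(x-z)$. Put
$$g(\theta)=A(\theta)z+B(\theta)v+(1-\alpha)w(\theta).$$
For $x=z+\alpha e$ with $e\in\Lambda$, Assumption 1 gives
$$f(x,u,\theta)=g(\theta)+\alpha f(e,Ke,\theta)\in\{g(\theta)\}\oplus\lambda\alpha\Lambda. \tag{3}$$

Let $\mathcal M_k$ be the set of multisets of size $k$ from $\{1,\dots,L\}$. Sums over $i\in J$ count multiplicities, and $J-i$ removes one copy of $i$. A node of *degree* $k$ has one child $(z^I,\alpha^I)$ with $\alpha^I\ge0$ for each $I\in\mathcal M_{k-1}$. The children are therefore labeled by facets of the tube, and no value of $\theta$ is assigned to them. They are tied to their parent by the *covering constraint*
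$$\max_{\theta\in\Theta}\ \sum_{i\in J}\Big[T_i\big(g(\theta)-z^{J-i}\big)+\lambda\alpha-\alpha^{J-i}\Big]\le0\qquad\text{for all }J\in\mathcal M_k. \tag{4}$$
For each $\theta$ the sum is affine in the variables of the node and its children, so (4) is convex. For $k=1$ there is one child, and (4) is a homothetic tube recursion.

**Lemma 2.** If (4) holds, then for every $\theta\in\Theta$ there is a convex combination $(\bar z,\bar\alpha)$ of the children with $\{g(\theta)\}\oplus\lambda\alpha\Lambda\subseteq\{\bar z\}\oplus\bar\alpha\Lambda$.

**Proof.** Fix $\theta$ and let $\Phi_{iI}=T_i(g(\theta)-z^I)+\lambda\alpha-\alpha^I$. Given a probability vector $\pi$ on the rows, form $J$ from $k$ independent draws. Each of the $k$ terms in (4) has expectation $\pi^\top\Phi\,\omega(\pi)$, where $\omega(\pi)$ is the distribution of the multiset of $k-1$ draws. Hence $\max_\pi\min_\omega\pi^\top\Phi\omega\le0$ over probability vectors.

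By the minimax theorem, some probability vector $\omega$ satisfies $\Phi\omega\le0$. With these weights, $T(g(\theta)+\lambda\alpha e-\bar z)\le\bar\alpha\mathbf 1$ for all $e\in\Lambda$. This is the required inclusion, also for $\bar\alpha=0$ because $\Lambda$ is bounded. ∎

The next lemma will show that (4) can be met by children that are actual successor states, with small tubes around them.

**Lemma 3.** Let $k=2r$, let $(x,u)$ be as in (2), and put $\phi_i(\theta)=T_if(x,u,\theta)$. There are points $\theta^I\in\Theta$, $I\in\mathcal M_{k-1}$, such that
$$\frac1k\sum_{i\in J}\big[\phi_i(\theta)-\phi_i(\theta^{J-i})\big]\le2\nu_r\qquad\text{for all }J\in\mathcal M_k,\ \theta\in\Theta. \tag{5}$$

**Proof.** For each $H\in\mathcal M_r$ fix a maximizer $\hat\theta_H\in\Theta$ of $\phi_H:=\frac1r\sum_{i\in H}\phi_i$. Let $\theta^I$ be the average of $\hat\theta_H$ over all ways of selecting $r$ of the $2r-1$ positions of $I$. It lies in $\Theta$ by convexity.

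Fix $J$ and split its $2r$ positions uniformly at random into halves $H$ and $H'$. Choosing a uniform position and then $r$ of the other positions is equivalent to choosing $H$ and then a uniform position of $H'$. Since the $\phi_i$ are affine,
$$\frac1k\sum_{i\in J}\phi_i(\theta^{J-i})=\mathbb E\,\phi_{H'}(\hat\theta_H).$$
Also $\frac1k\sum_{i\in J}\phi_i(\theta)=\mathbb E\,\phi_H(\theta)\le\mathbb E\,\phi_H(\hat\theta_H)$. The left side of (5) is thus at most $\mathbb E\max_\Theta(\phi_H-\phi_{H'})$.

Generate the split by pairing the positions at random and letting a sign $\sigma_j$ decide which member of pair $j$ joins $H$. If pair $j$ holds the indices $i_j$ and $i_j'$, then
$$\phi_H-\phi_{H'}=\frac1r\sum_j\sigma_j\phi_{i_j}+\frac1r\sum_j(-\sigma_j)\phi_{i_j'}.$$
Conditionally on the pairing, each sum has expected maximum at most $\nu_r$. ∎

### 3.2 Problem formulation

Choose a prediction horizon $N_p\ge1$ and degrees $k_0\ge k_1\ge\dots\ge k_{N_p-1}\ge1$. Every node at stage $t<N_p$ has degree $k_t$. The first stage of degree one plays the role of the robust horizon. The cost of a tube is the convex function
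$$\bar\ell(z,v,\alpha)=\min_{Ty\le(1-\alpha)\mathbf 1}\|Q(z-y)\|_1+\|R(v-Kz)\|_1.$$
For $e\in\Lambda$, the substitutions $y\mapsto y+\alpha e$ and $y\mapsto(1-\alpha)y$ show that
$$\ell(z+\alpha e,v+\alpha Ke)\le\bar\ell(z,v,\alpha),\qquad \bar\ell\big((1-\alpha)x,(1-\alpha)u,\alpha\big)=(1-\alpha)\ell(x,u). \tag{6}$$

Each node also carries a bound $\gamma$ on its cost-to-go. At the state $x$, problem $\mathtt P(x)$ minimizes $\gamma_{\rm root}$ subject to
$$
\begin{aligned}
&x\in\{z_{\rm root}\}\oplus\alpha_{\rm root}\Lambda,\\
&0\le\alpha\le1,\quad \{z\}\oplus\alpha\Lambda\subseteq\mathbb X,\quad \{v\}\oplus\alpha K\Lambda\subseteq\mathbb U&&\text{at every non-leaf node},\\
&\text{(4) and }\gamma\ge\bar\ell(z,v,\alpha)+\gamma^I\text{ for all children }I&&\text{at every non-leaf node},\\
&z=0,\quad\alpha=1,\quad\gamma\ge0&&\text{at every leaf}.
\end{aligned}\tag{7}
$$
The applied input is $u=v_{\rm root}+K(x-z_{\rm root})$. We denote the feasible domain by $\mathtt X$ and the optimal value by $V(x)$. The minimum is attained, because the constraints are closed, all $z,v,\alpha$ are bounded, and all $\gamma$ lie in $[0,\gamma_{\rm root}]$.

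### 3.3 Implementation details

Put $S=\sum_t(k_t-1)$. The tree has at most $L^S$ scenarios, and (7) contains at most $N_pL^{S+1}$ inequalities of the form (4). All other constraints can be written as linear inequalities.

The uncertainty enters (4) only through $\max_\theta t_Jg(\theta)$, where $t_J=\sum_{i\in J}T_i$ is a constant row.

- For an ellipsoid $\Theta$, each inequality is a second-order cone constraint of dimension $n_\theta+1$.
- For norm-bounded uncertainty, the uncertain matrices contribute $\|t_JE\|_2\|H_xz+H_uv\|_2$, which again gives a second-order cone constraint.
- For an additive plant, the uncertain term is $(1-\alpha)\max_\theta t_Jw(\theta)$. The maximum is computed offline, so (7) is a linear program for any $\Theta$.

## 4 Recursive feasibility, stability and near-optimality

Let $\mathcal Z_t$ be the set of triples $(z,\alpha,\gamma)$ at stage $t$ that can be extended to a feasible subtree. These sets are convex.

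**Lemma 4.** If Assumption 1 holds, then $\mathcal Z_{N_p}\subseteq\mathcal Z_{N_p-1}\subseteq\dots\subseteq\mathcal Z_0$.

**Proof.** For a convex set $\mathcal Z$, let $\mathcal P_k(\mathcal Z)$ consist of the triples that satisfy the constraints of a node of degree $k$ for some $v$ and some children in $\mathcal Z$. Then $\mathcal Z_t=\mathcal P_{k_t}(\mathcal Z_{t+1})$, and $\mathcal P_k$ is monotone in $\mathcal Z$.

It is also monotone in $k$. Given children $y^I\in\mathcal Z$ for degree $k$, put $\tilde y^{J}=\frac1k\sum_{i\in J}y^{J-i}\in\mathcal Z$ for $J\in\mathcal M_k$. For these new children and fixed $\theta$, the sum in (4) belonging to $J'\in\mathcal M_{k+1}$ equals $1/k$ times the total of the old sums belonging to $J'-i$, $i\in J'$. It is therefore nonpositive. The cost constraints are preserved by averaging.

A triple $(0,1,\gamma)$ with $\gamma\ge0$ is feasible with $v=0$ and all children equal to $(0,1,0)$, since $g=0$ and $\lambda<1$. Thus $\mathcal Z_{N_p}\subseteq\mathcal Z_{N_p-1}$. Backward induction gives
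$$\mathcal Z_{t+1}=\mathcal P_{k_{t+1}}(\mathcal Z_{t+2})\subseteq\mathcal P_{k_t}(\mathcal Z_{t+1})=\mathcal Z_t.\qquad∎$$

**Theorem 1.** Suppose Assumption 1 holds and $x\in\mathtt X$. Then $x\in\mathbb X$ and the applied input lies in $\mathbb U$. For every $\theta\in\Theta$ the successor satisfies
$$x^+\in\mathtt X,\qquad V(x^+)\le V(x)-\ell(x,u). \tag{8}$$
Consequently $\mathtt X\subseteq\mathcal C$ and $V^\infty\le V$ on $\mathtt X$. The set $\Lambda$ is robustly exponentially stable for the closed loop on $\mathtt X$.

**Proof.** The state and input constraints are imposed at the root. By (3) and Lemma 2, $x^+$ lies in the tube of a convex combination $(\bar z,\bar\alpha,\bar\gamma)$ of the children of the root. This triple belongs to $\mathcal Z_1\subseteq\mathcal Z_0$, so it is a feasible root for $x^+$. By (6) and (7), $\bar\gamma\le V(x)-\ell(x,u)$. This proves (8). The closed loop is thus an admissible policy, and summing (8) gives $V^\infty\le V$.

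For stability, (8) implies $V(x)\ge|x|_\Lambda$. For an upper bound, write $x=z+e$ with $e\in\Lambda$ and $\|Qz\|_1=|x|_\Lambda$. Take $\alpha=1$, $v=Kz$, and all children equal to $(0,1,0)$. The inclusions in Assumption 1 are strict and $\lambda<1$, so this choice is feasible whenever $|x|_\Lambda$ is below a positive threshold. Its cost is $|x|_\Lambda$.

Since $V$ is bounded on $\mathtt X$, it follows that $V(x)\le c_V|x|_\Lambda$ on $\mathtt X$ for some $c_V>1$. Now (8) yields $|x_t|_\Lambda\le c_V(1-1/c_V)^t|x_0|_\Lambda$. ∎

We next choose the degrees. For $\varepsilon\in(0,1)$ define
$$\kappa=\frac{1-\lambda}{2D},\qquad \alpha_t=\min\{1,\varepsilon(1+\kappa)^t\},\qquad N_r=\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(1+\kappa)}\Big\rceil.$$
Let $N_p\ge N_r$ and take nonincreasing degrees with
$$k_t=2r_t,\quad \nu_{r_t}\le\tfrac14(1-\lambda)\alpha_t\quad(t<N_r),\qquad k_t=1\quad(t\ge N_r). \tag{9}$$
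By Lemma 1(a) such degrees exist for every $\Theta$, for instance with the smallest possible $r_t$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and the degrees satisfy (9). Then $\mathtt X$ is $\varepsilon$-optimal, and
$$V\big((1-\varepsilon)y\big)\le(1-\varepsilon)V^\infty(y)\qquad\text{for all }y\in\mathcal C. \tag{10}$$
If $\nu_r\le cDr^{-1/p}$ for all $r$, where $c\ge1$ and $2\le p<\infty$, then the degrees can be chosen so that the number of scenarios is at most $L^S$ with
$$S\le\frac6\kappa\Big(\frac{2c}{\kappa\varepsilon}\Big)^p. \tag{11}$$
This exponent does not depend on $n_x$, $n_u$, $n_c$, $L$ or $n_\theta$.

**Proof.** Fix $y\in\mathcal C$ and an admissible policy. We label each node up to stage $N_r$ with a parameter history, starting with the empty history at the root. A history of length $t$ determines a state $\hat x\in\mathcal C$ and an input $\hat u$ under the policy, with $f(\hat x,\hat u,\Theta)\subseteq\mathcal C$. Apply Lemma 3 to $(\hat x,\hat u)$ and extend the history by $\theta^I$ for child $I$. At a node of stage $t$ set
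$$z=(1-\alpha_t)\hat x,\qquad v=(1-\alpha_t)\hat u,\qquad\alpha=\alpha_t.$$

The state and input constraints hold by convexity of $\mathbb X$ and $\mathbb U$. We have $g(\theta)=(1-\alpha_t)f(\hat x,\hat u,\theta)$. Hence the term of (4) with row $i$ and child $I$ equals
$$(1-\alpha_t)\big[\phi_i(\theta)-\phi_i(\theta^I)\big]+(\alpha_{t+1}-\alpha_t)\phi_i(\theta^I)+\lambda\alpha_t-\alpha_{t+1}.$$
Average over $i\in J$ with $I=J-i$, and use (5), $\phi_i\le D$ and $0\le\alpha_{t+1}-\alpha_t\le\kappa\alpha_t$. The result is at most
$$2\nu_{r_t}+\kappa D\alpha_t-(1-\lambda)\alpha_t\le0.$$
So (4) holds. At stage $N_r$ we have $(z,\alpha)=(0,1)$, and Lemma 4 completes the tree at zero cost.

Let each $\gamma$ be the largest sum of tube costs along a path from its node to a leaf. Up to stage $N_r$, every path follows a trajectory of the policy. By (6), $\gamma_{\rm root}$ is at most $1-\varepsilon$ times the worst-case cost of the policy. The root tube contains $(1-\varepsilon)y$, so this point lies in $\mathtt X$. Taking the infimum over policies gives (10). The inclusion $\mathtt X\subseteq\mathcal C$ was shown in Theorem 1.

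For (11), take $r_t=\lceil(2c/(\kappa\alpha_t))^p\rceil$, which satisfies (9). Then $k_t\le4(2c/(\kappa\varepsilon))^p(1+\kappa)^{-t}$ for $t<N_r$. Since $\kappa\le1/2$, the geometric series sums to at most $3/(2\kappa)$. ∎

**Remark 1.** The two design choices of [1] merge in this construction. At stage $t$, effects of order $\alpha_t$ count as small and are left to the tube. This threshold grows along the horizon, and the robust horizon is reached when everything counts as small.

## 5 Classification of the uncertainty sets

We now compare (7) with arbitrary formulations. A *semidefinite formulation of order $s$* describes a set as the projection of the solutions of one $s\times s$ linear matrix inequality and any number of linear equations. A system of $s$ linear inequalities has order $s$, and a second-order cone contributes its dimension.

The feasible domain of any robustly recursively feasible scheme that respects the constraints lies in $\mathcal C$. The bounds below therefore apply to every such scheme whose constraints are semidefinite representable jointly in the state and the decision variables. Offline computation is not restricted.

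Fix $\lambda\in[1/2,1)$ and $D\ge11$, and measure a plant by $n=n_x+n_u+n_c+L$. Let $\mathcal F$ be a family of origin-symmetric convex bodies.

**Definition 2.** The *optimal exponent* $\mathcal E_{\mathcal F}(\varepsilon)$ is the infimum of all $a$ for which there is a constant $C$ with the following property. Every additive plant with $\Theta\in\mathcal F$ that satisfies Assumptions 1 and 2 has an $\varepsilon$-optimal set with a semidefinite formulation of order at most $Cn^a$. If there is no such $a$, then $\mathcal E_{\mathcal F}(\varepsilon)=\infty$.

**Definition 3.** The family $\mathcal F$ has *$\ell_p$-shadows with tolerance $\delta$* if for every $d$ there are $\Theta\in\mathcal F$ and a matrix $E$ with $(1-\delta)\mathbb B_p^d\subseteq E\Theta\subseteq\mathbb B_p^d$. It has *cube shadows* if this holds for $p=\infty$ and $\delta=0.01$.

In terms of the rows $a_i^\top$ of $E$, the inclusions state that
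$$(1-\delta)\|t\|_{p'}\le h_\Theta\Big(\sum_it_ia_i\Big)\le\|t\|_{p'}\qquad\text{for all }t\in\mathbb R^d. \tag{12}$$

### 5.1 Results from the literature

The psd rank of a nonnegative matrix is the least order of positive semidefinite matrices $P_i,P'_j$ such that its entries are $\operatorname{tr}(P_iP'_j)$. For $\varphi:\{0,1\}^m\to\mathbb R_{\ge0}$, $\deg_{\rm sos}\varphi$ is the least $k$ such that $\varphi$ agrees on $\{0,1\}^m$ with a sum of squares of polynomials of degree at most $k/2$.

**(F1)** [22] Suppose a set has a semidefinite formulation of order $s$. Take finitely many affine functions that are nonnegative on it and finitely many of its points. The matrix of their values has psd rank at most $s+1$.

**(F2)** [20, 21] There are $c_0>0$ and $c_1,m_0\in\mathbb N$ such that for each $m\ge m_0$ there is a system of $M=c_1m$ linear equations modulo 2 in $m$ variables, each involving three variables, with the following property. If $\mathcal I:\{0,1\}^m\to[0,1]$ is the fraction of satisfied equations, then $\mathcal I\le0.6$ and $\deg_{\rm sos}(0.8-\mathcal I)\ge c_0m$.

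**(F3)** [19, Theorem 1.8] For $\varphi:\{0,1\}^m\to\mathbb R_{\ge0}$ and $q\ge2m$, consider the matrix with entries $\varphi(b_{\tau_1},\dots,b_{\tau_m})$, indexed by $1\le\tau_1<\dots<\tau_m\le q$ and $b\in\{0,1\}^q$. Its psd rank is at least $C_\varphi(q/\ln q)^{(\deg_{\rm sos}\varphi-2)/4}$, where $C_\varphi>0$ depends only on $\varphi$.

**(F4)** (Dvoretzky [23]) For all $d$ and $\delta>0$, every normed space of sufficiently large dimension contains a $(1+\delta)$-isomorphic copy of $\ell_2^d$.

**(F5)** (Pisier [24]) Let $1<p'<2$, and let $X_j$ be independent standard symmetric $p'$-stable variables. The stable type constant of a normed space is the least $C$ such that $\mathbb E\|\sum_jX_ja_j\|\le C(\sum_j\|a_j\|^{p'})^{1/p'}$ for all finite families $a_j$. For each $\delta>0$ there is $c(\delta,p)>0$ such that the space contains a $(1+\delta)$-isomorphic copy of $\ell_{p'}^d$ whenever $d<c(\delta,p)C^p$.

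### 5.2 Plants that require large formulations

Fix a system from (F2) and a power of two $q\ge2m$, and put $d=Mq^3$. A vector $\pi\in\mathbb R^d$ consists of blocks $\pi_1,\dots,\pi_M$. Block $j$ is indexed by the $q^3$ ways of giving labels from $\{1,\dots,q\}$ to the three variables of equation $j$.

Let $\mathsf P$ be the set of $\pi\ge0$ such that every block sums to $1/M$ and blocks sharing a variable induce the same marginal on its label. This set is the intersection of the unit simplex with a linear subspace. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of that subspace. Linear programming duality gives
$$h_{\mathsf P}(\zeta)=\min_{y}\max_l\,(\zeta+\Pi y)_l. \tag{13}$$

A labeling $\tau\in\{1,\dots,q\}^m$ defines a point $\pi^\tau\in\mathsf P$ with one nonzero entry per block. For $\pi\in\mathsf P$ put $\iota_j=1-M\|\pi_j\|_\infty$ and $\iota(\pi)=\frac1M\sum_j\iota_j$. Then
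$$\chi^\top\pi\le\max_\tau\chi^\top\pi^\tau+2\iota(\pi)\qquad\text{for all }\chi\in[0,1]^d. \tag{14}$$
To see this, let $\tau$ give each variable the label that carries more than half of its marginal, if there is one, and any label otherwise. If $\iota_j<1/2$, the largest entry of $\pi_j$ is the one selected by $\tau$, so block $j$ contributes at most $\iota_j/M$ more under $\pi$ than under $\pi^\tau$. If $\iota_j\ge1/2$, its whole contribution is at most $1/M\le2\iota_j/M$.

**Lemma 5.** Let $\mathsf W\subseteq\mathbb B_\infty^d$ be compact and convex. Suppose that $h_0,\beta\in(0,1]$ satisfy
$$h_{\mathsf W}(\pi)\le h_0-2\beta\,\iota(\pi)\ \ \text{for all }\pi\in\mathsf P,\qquad h_{\mathsf W}(\pi^\tau)\ge h_0-\beta/20\ \ \text{for all }\tau. \tag{15}$$
Then there is an additive plant with disturbance set $\mathsf W$ and $n=21d$ that satisfies Assumptions 1 and 2 with $\lambda=1/2$ and $D=11$ and has the following property. If $\varepsilon\le\beta/200$, every semidefinite formulation of an $\varepsilon$-optimal set has order $s$ with
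$$s+1\ge C_m(q/\ln q)^{(c_0m-2)/4},$$
where $C_m>0$ does not depend on $q$.

**Proof.** Let $x=(\xi,\zeta,\eta)\in\mathbb R^{3d}$ and $u=(y,y')\in\mathbb R^{2d}$, with
$$\xi^+=0,\qquad\zeta^+=\xi+w,\qquad\eta^+=\zeta+\Pi y+y',\qquad w\in\mathsf W.$$
The constraints are
$$\|\xi\|_\infty\le11,\quad\|\zeta\|_\infty\le12,\quad\|\eta\|_\infty\le9,\quad\|y\|_\infty\le\bar u,\quad-\mathbf 1\le y'\le\bar u\mathbf 1,$$
where $\bar u>0$ is chosen below. The assumptions hold with $K=0$ and the box $\Lambda$ whose three blocks have radii $1$, $4$ and $8$.

We claim that for $\|\xi\|_\infty\le11$,
$$(\xi,0,0)\in\mathcal C\iff\xi^\top\pi+h_{\mathsf W}(\pi)\le10\ \text{ for all }\pi\in\mathsf P. \tag{16}$$
For necessity, the state at time 2 must satisfy $\xi+w+\Pi y+y'\le9\cdot\mathbf 1$, where $w$ is the first disturbance and $(y,y')$ is the input at time 1. Multiply by $\pi$ and use $\Pi\pi=0$ and $y'\ge-\mathbf 1$.

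For sufficiency, consider the polytope $\mathsf G=\{\zeta:\|\zeta\|_\infty\le12,\ h_{\mathsf P}(\zeta)\le10\}$. At each vertex, (13) provides $y$ with $\zeta+\Pi y\le10\cdot\mathbf 1$. Then $y'=9\cdot\mathbf 1-\zeta-\Pi y\ge-\mathbf 1$ gives $\eta^+=9\cdot\mathbf 1$. Choose $\bar u$ so that these finitely many inputs are admissible. By convexity, every $\zeta\in\mathsf G$ has such an input. Starting from $(\xi,0,0)$, the values of $\zeta$ are $0$, then $\xi+w$, and then points of $\mathsf W$. All of them lie in $\mathsf G$, which proves (16).

For $b\in\{0,1\}^q$, define $\chi^b\in\{0,1\}^d$ as follows. An entry of block $j$ equals one exactly if the bits of $b$ at its three labels satisfy equation $j$. With $b_\tau=(b_{\tau_1},\dots,b_{\tau_m})$ we have $(\chi^b)^\top\pi^\tau=\mathcal I(b_\tau)\le0.6$. Put
$$\xi^b=(10-h_0-0.6\beta)\mathbf 1+\beta\chi^b.$$
Then $\|\xi^b\|_\infty\le11$, and (14)–(16) give $(\xi^b,0,0)\in\mathcal C$.

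Take an $\varepsilon$-optimal set with a formulation of order $s$ and add the equations $\zeta=\eta=0$. The resulting slice contains all points $(1-\varepsilon)\xi^b$. By (15) and (16), the affine functions
$$\psi_\tau(\xi)=10-h_0+\beta/20-\xi^\top\pi^\tau$$
are nonnegative on it. Their values are
$$\psi_\tau\big((1-\varepsilon)\xi^b\big)=\varepsilon(10-h_0)+\frac{\beta}{20}+(1-\varepsilon)\beta\big(0.6-\mathcal I(b_\tau)\big).$$
The first two terms sum to at most $\beta/10\le0.2(1-\varepsilon)\beta$. After adding a nonnegative constant to every $\psi_\tau$ and rescaling, the values become $0.8-\mathcal I(b_\tau)$. By (F1) this matrix has psd rank at most $s+1$. Restrict to increasing $\tau$ and apply (F2) and (F3). ∎

**Lemma 6.**

- (a) Let $2\le p<\infty$. If $\mathcal F$ has $\ell_p$-shadows with tolerance $1/(40p)$, then $\mathcal E_{\mathcal F}(\varepsilon)\ge c_p\varepsilon^{-p}$ for some $c_p>0$ and all sufficiently small $\varepsilon$.
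- (b) If $\mathcal F$ has cube shadows, then $\mathcal E_{\mathcal F}(\varepsilon)=\infty$ for $\varepsilon\le1/800$.

**Proof.** Suppose that, for fixed $m$ and $\varepsilon$ and all large powers of two $q$, Lemma 5 applies to a linear image $\mathsf W$ of a member of $\mathcal F$. Since $n=21Mq^3$, letting $q\to\infty$ gives
$$\mathcal E_{\mathcal F}(\varepsilon)\ge(c_0m-2)/12. \tag{17}$$

(a) Let $\mathsf W=E\Theta$ be a shadow of dimension $d$, and put $h_0=M^{-1/p}$ and $\beta=h_0/(2p)$. Since $0<p'-1\le1$, concavity gives
$$\|\pi\|_{p'}^{p'}\le\frac1M\sum_j\|\pi_j\|_\infty^{p'-1}\le M^{1-p'}(1-\iota(\pi))^{p'-1}.$$
Thus $h_{\mathsf W}(\pi)\le h_0(1-\iota(\pi))^{1/p}\le h_0-2\beta\iota(\pi)$. Also $\|\pi^\tau\|_{p'}=h_0$, so $h_{\mathsf W}(\pi^\tau)\ge h_0-h_0/(40p)=h_0-\beta/20$. This is (15). The condition $\varepsilon\le\beta/200$ holds for $m=\lfloor(400p\varepsilon)^{-p}/c_1\rfloor$, and $m\ge m_0$ for small $\varepsilon$. Now use (17).

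(b) Let $\mathsf H$ be a symmetric Hadamard matrix of order $q^3$, and let $E_0=q^{-3}\operatorname{diag}(\mathsf H,\dots,\mathsf H)$. For a cube shadow $E\Theta$ of dimension $d$, put $\mathsf W=E_0E\Theta\subseteq\mathbb B_\infty^d$. Then
$$h_{\mathsf W}(\pi)\le q^{-3}\sum_j\|\mathsf H\pi_j\|_1\le\sum_j\|\pi_j\|_2\le\frac1M\sum_j\sqrt{1-\iota_j}\le1-\frac{\iota(\pi)}2.$$
Moreover $\|E_0\pi^\tau\|_1=1$, so $h_{\mathsf W}(\pi^\tau)\ge0.99$. Hence (15) holds with $h_0=1$ and $\beta=1/4$ for every $m\ge m_0$. Let $m\to\infty$ in (17). ∎

### 5.3 Cubes are the only obstruction

The next lemma is a uniform version of a theorem of Pisier [25]. We include the classical argument.

**Lemma 7.** If $\mathcal F$ does not have cube shadows, there are $c\ge1$ and $p\in[2,\infty)$ such that $\operatorname{Rad}_r(\Theta)\le cr^{-1/p}$ for all $r$ and all $\Theta\in\mathcal F$.

**Proof.** Choose $d\ge2$ such that (12) with $p'=1$ and $\delta=0.01$ has no solution $a_1,\dots,a_d$ for any $\Theta\in\mathcal F$. Fix $\Theta$ and write $\|\cdot\|=h_\Theta$. Take vectors $y_1,\dots,y_d$ with norms $\mu_i$, and put $\mu=\min_i\mu_i$.

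Suppose $\mu>0$ and let $a_i=y_i/\mu_i$. The upper bound in (12) holds by the triangle inequality, so the lower bound fails. Hence some $t$ with $\|t\|_1=1$ satisfies $\|\sum_it_ia_i\|<0.99$. Choose signs $s_i$ with $t_i=s_i|t_i|$. The identity
$$\sum_is_iy_i=\mu\sum_it_ia_i+\sum_is_i(\mu_i-\mu|t_i|)a_i$$
gives $\|\sum_is_iy_i\|\le\sum_i\mu_i-0.01\mu$. For $\mu=0$ this bound holds for any signs. Therefore
$$\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|^2\le\Big(\sum_i\mu_i\Big)^2-2^{-d}10^{-4}\mu^2\le\rho\,d\sum_i\mu_i^2 \tag{18}$$
for some $\rho\in(0,1)$ that depends only on $d$. For the last step, the middle expression is strictly less than $d\sum_i\mu_i^2$ on the nonnegative unit sphere, because equality in the Cauchy–Schwarz inequality forces $\mu>0$. Compactness then gives $\rho$.

Split a random signed sum of $d^j$ vectors of norm at most one into $d$ equal blocks. The block sums are independent and symmetric, so fresh random signs may be inserted in front of them and (18) applies. By induction, the expected squared norm of the sum is at most $\rho^jd^{2j}$. For $d^{j-1}<r\le d^j$, padding with zeros gives
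$$\operatorname{Rad}_r(\Theta)\le d\rho^{j/2}\le d\,r^{-\ln(1/\rho)/(2\ln d)}.\qquad∎$$

Define the index of the family by
$$p^*=\inf\Big\{p\ge2:\ \sup_{\Theta\in\mathcal F}\ \sup_{r\ge1}\ r^{1/p}\operatorname{Rad}_r(\Theta)<\infty\Big\}.$$

**Theorem 3.** Fix $\lambda\in[1/2,1)$ and $D\ge11$. Let $\mathcal F$ be a family of origin-symmetric convex bodies of unbounded dimension.

1. If $\mathcal F$ has cube shadows, then $\mathcal E_{\mathcal F}(\varepsilon)=\infty$ for all $\varepsilon\le1/800$.
2. Otherwise $p^*<\infty$, $\mathcal E_{\mathcal F}(\varepsilon)$ is finite for all $\varepsilon\in(0,1)$, and
$$\lim_{\varepsilon\to0}\frac{\ln\mathcal E_{\mathcal F}(\varepsilon)}{\ln(1/\varepsilon)}=p^*.$$
 Scheme (7) is $\varepsilon$-optimal with $S\le\varepsilon^{-p^*+o(1)}$ for all plants with $\Theta\in\mathcal F$ that satisfy Assumptions 1 and 2, including those with parametric uncertainty.
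3. If $\mathcal F$ consists of all $\ell_p$-balls for a fixed $p\in[2,\infty)$, then $\mathcal E_{\mathcal F}(\varepsilon)$ lies between two positive multiples of $\varepsilon^{-p}$ for all sufficiently small $\varepsilon$.

**Proof.** Statement 1 is Lemma 6(b).

For statement 2, Lemma 7 gives $p^*<\infty$. For every $p>p^*$, Lemma 1(b) and Theorem 2 provide an $\varepsilon$-optimal scheme with $N_p=N_r$ and $S=O(\varepsilon^{-p})$, uniformly over the plants. For additive plants its feasible domain is described by $O(N_rn^{S+1})$ linear inequalities. Hence $\mathcal E_{\mathcal F}(\varepsilon)\le S+1$, and the limit superior is at most $p^*$.

For the lower bound, apply (F4) to the norms $h_\Theta$. By (12), $\mathcal F$ has $\ell_2$-shadows with every positive tolerance. Next let $2<p<p^*$. Write $X_j=\sigma_j|X_j|$ and apply Jensen's inequality to the factors $|X_j|$. This shows that the stable type constant of $h_\Theta$ is at least $\mathbb E|X_1|\cdot r^{1/p}\operatorname{Rad}_r(\Theta)$ for every $r$. By the definition of $p^*$, it is unbounded over $\mathcal F$. By (F5), $\mathcal F$ has $\ell_p$-shadows with every positive tolerance. Lemma 6(a) thus applies to $p=2$ and to all $p\in(2,p^*)$, and the limit inferior is at least $p^*$.

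Statement 3 follows from Lemma 6(a), and from Lemma 1(b) and (11) with $c=1$. ∎

**Remark 2.** The quantity $n$ does not count $n_\theta$, because the question is whether the size can be independent of the number of uncertainties. For boxes and $\ell_p$-balls, the plants of Lemma 6 can be taken with $n_\theta=d\le n$, so their lower bounds remain valid when $n_\theta$ is counted. Other families, such as the $\ell_1$-balls, have cube shadows only when $n_\theta$ is much larger than $d$. For them, statement 1 does not exclude a size that is polynomial in $n_\theta$.

## 6 Case study

Two one-step calculations with $\alpha=0$ illustrate the covering constraint. In both, $\Theta$ is a Euclidean unit ball.

### 6.1 The effect of the degree

Write $T_ig(\theta)=b_i+a_i^\top\theta$ and suppose $\varrho=\max_i\|a_i\|_2>0$. If $\Lambda$ is symmetric, a single tube needs radius $\varrho$. For degree two, place child $i$ at $g\big(a_i/(2\sqrt2\varrho)\big)$. For $J=\{i,j\}$ and $t=a_i^\top a_j$, the left side of (4) without the radii is
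$$\|a_i+a_j\|_2-\frac{t}{\sqrt2\varrho}\le\sqrt{2\varrho^2+2t}-\frac{t}{\sqrt2\varrho}\le\sqrt2\varrho.$$
Hence $L$ children reduce the radius to $\varrho/\sqrt2$, for any number of uncertain parameters.

### 6.2 The effect of optimizing the scenarios

Let $x=(x_0,\tilde x)\in\mathbb R^{1+n_\theta}$, let $\Lambda$ be the unit cube, and consider
$$x_0^+=\frac{\theta^\top\tilde x}{2\sqrt{n_\theta}},\qquad\tilde x^+=0.$$
For $x\in\Lambda$ the successors form an interval $[-\varrho,\varrho]$ on the first axis, with $\varrho\le1/2$. For degree two, place the children of the two rows $\pm x_0$ at $\pm\varrho/2$ on this axis and all other children at the origin. Then (4) holds with radius $\varrho/2\le1/4$ and $2n_\theta+2$ children.

Suppose instead that a fixed list of scenarios $\theta^j\in\Theta$ is used, and that the convex hull of their successors plus $\frac14\Lambda$ must cover all successors for every $x\in\Lambda$. Each sign vector $\tilde x$ then needs a scenario with $(\theta^j)^\top\tilde x\ge\sqrt{n_\theta}/2$. By Hoeffding's inequality, one scenario serves at most a fraction $\exp(-n_\theta/8)$ of the sign vectors. The list must therefore contain at least $\exp(n_\theta/8)$ scenarios.

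## 7 Conclusion

When the scenarios of multi-stage MPC are optimized online, the number of branches needed for near-optimality is bounded in terms of a Rademacher average of the uncertainty. For fixed $\lambda$, $D$ and $\varepsilon$, this gives convex and stabilizing schemes of polynomial size for ellipsoidal and norm-bounded parametric uncertainty. Among families of symmetric convex sets, cube shadows are the only obstruction to a polynomial size that is independent of the number of uncertainties.

These results concern scaling. The constants in (11) are large, and a vertex tree is much smaller when there are only a few uncertainties. Theorem 1 holds for all nonincreasing degrees, so low degrees can be used safely, but their numerical performance has not been studied here.
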